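\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\R^{d\times d}_{\mathrm{sym}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Nonmonotone couplings admit arbitrarily many equilibria in weakly anisotropic fully nonlinear mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

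\begin{document}
\maketitle

\begin{abstract}
We study stationary mean field games with controlled diffusion and no drift on a bounded convex domain in $\R^d$, $d\geq2$, with Dirichlet conditions, a fixed smooth positive source, and a completely continuous coupling $F$ on $L^2$. Sales and Smears proved uniqueness for strictly monotone $F$ when the diffusion satisfies the Cordes condition with a parameter $\varepsilon\in(0,1]$. We show that if $F$ is not monotone, then for every $N\geq2$ and every $\varepsilon<1$ some uniformly elliptic game with this coupling, with $N$ controls and smooth Cordes coefficients, has at least $N$ equilibria. There is also such a game with a smooth Hamiltonian. No differentiability or potential structure of $F$ is assumed. It follows that, for each $\varepsilon<1$, uniqueness for all differentiable Hamiltonians is equivalent to monotonicity. This equivalence fails at $\varepsilon=1$, where the Hamiltonian depends only on the Laplacian. There a much weaker sign condition of Gale--Nikaid\^o type gives uniqueness, and it is also necessary if measurable coefficients are allowed.\medskip

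\noindent\textbf{Keywords.} Mean field games, controlled diffusion, Cordes condition, Lasry--Lions monotonicity, nonuniqueness.\medskip

\noindent\textbf{Mathematics Subject Classification.} 35Q89, 49N80, 35J57, 35A02.
\end{abstract}

\section{Introduction}

\subsection{Uniqueness in fully nonlinear mean field games}

Mean field games (MFG) describe Nash equilibria in large populations of small players~\cite{HMC,LL}. When the players control their volatility, enter a domain $\Omega\subset\R^d$ at a rate $G$, and leave the game at its boundary, a steady equilibrium solves
\begin{equation}\label{eq:mfg}
\begin{aligned}
H(x,D^2u)&=F[m] &&\text{in }\Omega,\\
-D^2:(\ov a\,m)&=G,\quad -\ov a\in\partial_MH(x,D^2u) &&\text{in }\Omega,\\
u=m&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Here $u$ is the value function, $m$ is the density of players, $F$ is a nonlocal coupling, and
\begin{equation}\label{eq:H}
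H(x,M)=\sup_{\alpha\in\mathcal A}\{-a(x,\alpha):M-f(x,\alpha)\}.
\end{equation}
Sales and Smears~\cite{SS} analysed~\eqref{eq:mfg} on bounded convex domains, for uniformly elliptic diffusion matrices that satisfy the Cordes condition
\begin{equation}\label{eq:cordes}
|a|\leq\frac{\Tr a}{\sqrt{d-1+\varepsilon}},\qquad \varepsilon\in(0,1].
\end{equation}
For $G\geq0$, they proved existence when $F$ is completely continuous on $L^2(\Omega)$, and uniqueness when $F$ is strictly monotone. The parameter $\varepsilon$ limits the anisotropy. At $\varepsilon=1$ the matrix $a$ is a multiple of the identity, and $H$ depends on $D^2u$ only through $\Delta u$. This is the structure of the second-order terms in the Brownian models of~\cite{CJK,IR}.

The uniqueness theorem of~\cite{SS}, like that of Lasry and Lions~\cite{LL}, imposes one condition on $F$ that serves for a whole class of Hamiltonians. We ask how far this condition can be weakened.

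Many examples of nonuniqueness are known when the players control their drift, see Bardi and Fischer~\cite{BF}, Briani and Cardaliaguet~\cite{BC}, Cirant~\cite{Ci}, and Osborne and Smears~\cite[Example~3.1]{OS}. The closest in aim is~\cite{BF}, where monotonicity is shown to be nearly sharp for a family of costs depending on the mean of the population. These examples use couplings of a special form, and they leave room for other sufficient conditions. For controlled drift such conditions do exist, among them displacement monotonicity~\cite{GMMZ} and the conditions of Graber and M\'esz\'aros~\cite{GM}. We know of no earlier work that determines which nonlocal couplings give uniqueness in games with controlled diffusion.

\subsection{The role of anisotropy and main results}

The answer changes abruptly at $\varepsilon=1$. Fix $\Omega$, a smooth positive source $G$, and a completely continuous coupling $F$.

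For $\varepsilon=1$, monotonicity is far more than is needed. By Theorem~\ref{thm:iso}, it suffices that
\begin{equation}\label{eq:product}
(F[m_1]-F[m_0])(m_1-m_0)
\end{equation}
be positive on some set of positive measure whenever $m_0\neq m_1$. The integral of~\eqref{eq:product} may have either sign.

One might therefore expect a condition that weakens gradually as $\varepsilon\to1$. Our main result, Theorem~\ref{thm:main}, rules this out. If $d\geq2$ and $F$ is not monotone, then for each $\varepsilon<1$ there are games with smooth coefficients satisfying~\eqref{eq:cordes} that have arbitrarily many equilibria. The players in these games have a choice only on a set of arbitrarily small measure. The ellipticity constants are part of the construction and are not prescribed. Corollary~\ref{cor:char} then shows that the supremum of the number of equilibria, over differentiable Hamiltonians with a given $\varepsilon<1$, is one for monotone couplings and infinite for all others.

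\subsection{Approach to the analysis}

Let $(u_i,m_i)$, $i=0,1$, be two solutions with coefficients $\ov a_i$, and let $w=u_1-u_0$. Convexity of $H$ gives
\begin{equation}\label{eq:sandwich}
-\ov a_0:D^2w\;\leq\;F[m_1]-F[m_0]\;\leq\;-\ov a_1:D^2w\quad\text{a.e.\ in }\Omega.
\end{equation}
The Lasry--Lions argument integrates these inequalities against $m_0$ and $m_1$. We must go the other way, from one integral inequality to pointwise ones. The available freedom is to add to $\ov a_im_i$ a compactly supported matrix field $\tau$ with $D^2:\tau=0$. No nonzero such field is a scalar multiple of the identity, which explains the special role of $\varepsilon=1$. In contrast, $\tau:D^2w$ can be any smooth compactly supported function of mean zero in a connected region where $w$ is smooth and $D^2w$ has rank at least two.

Two difficulties arise. First, $F[m]$ is only in $L^2(\Omega)$, so $w$ need not be smooth. We let the diffusion become infinitely fast on a thin connected set, where $w$ is then harmonic. In this limit we build equilibria at which the optimal control is locally independent of the population. Such equilibria survive the return to smooth, uniformly elliptic data.

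Second, weak anisotropy leads us to take $m_1$ close to $m_0$. As $F$ need not be differentiable, the shape of $w$ may degenerate as $m_1\to m_0$. We prevent this by changing the diffusion in one small ball. The change adds to $w$ a multipole field that is large enough to give a nondegenerate limit after normalization.

Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:reduced} treats the fast diffusion limit, and Section~\ref{sec:local} localizes the failure of monotonicity. Section~\ref{sec:control} constructs one additional control, and Section~\ref{sec:proof} repeats this construction to prove Theorem~\ref{thm:main}. Two auxiliary lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Notation and formulation of the problem}\label{sec:notation}

Throughout, $\Omega\subset\R^d$ is nonempty, bounded, open and convex, and $d\geq2$ unless stated otherwise. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, and $L^2_+(\Omega)$ for its nonnegative cone. We set $V=H^2(\Omega)\cap H^1_0(\Omega)$. Matrix fields take values in $\Sym$, which carries the Frobenius norm $|\cdot|$. The fundamental solution of $-\Delta$ is $\Phi$. The standard radial mollifier is $\zeta$, which is positive exactly on the open unit ball, and $\zeta_r=r^{-d}\zeta(\cdot/r)$.

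\begin{assumption}\label{ass}
The operator $F\colon L^2(\Omega)\to L^2(\Omega)$ is completely continuous: $m_n\rightharpoonup m$ implies $F[m_n]\to F[m]$. The source $G$ belongs to $L^2(\Omega)\cap C^\infty(\Omega)$ and is positive in $\Omega$.
\end{assumption}

This assumption is in force throughout; one may take $G\equiv1$. Let $\rho\in V$ solve $-\Delta\rho=G$. It is smooth and positive in $\Omega$. We call $F$ \emph{monotone} if
\[
(F[m_1]-F[m_0],m_1-m_0)\geq0\qquad\forall\,m_0,m_1\in L^2_+(\Omega).
\]

\subsection{Hamiltonians and solutions}

In~\eqref{eq:H}, the set $\mathcal A$ is a compact metric space, and $a$ and $f$ are continuous on $\ov\Omega\times\mathcal A$. We call $H$ \emph{$\varepsilon$-admissible} if, in addition, every $a(x,\alpha)$ is positive definite and satisfies~\eqref{eq:cordes}. Uniform ellipticity then follows by compactness. We write $H[v]=H(\cdot,D^2v)$.

A function $p\in L^2(\Omega)$ is \emph{the density of} a bounded measurable matrix field $c$ if
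\[
(p,-c:D^2v)=(G,v)\qquad\forall v\in V.
\]
For instance, $\rho$ is the density of $I_d$. As in~\cite{SS}, a \emph{solution} of~\eqref{eq:mfg} is a pair $(u,m)\in V\times L^2(\Omega)$ such that $H[u]=F[m]$ a.e., and $m$ is the density of a field $\ov a$ with $-\ov a(x)\in\partial_MH(x,D^2u(x))$ a.e.

\subsection{Known results for Cordes coefficients}

The following statements are~\cite[Theorem~3]{SmSu} and~\cite[Lemmas~2.6, 5.1 and~5.3, Corollary~5.5, Theorem~3.3]{SS}.

\begin{proposition}\label{prop:known}
Let $\mathcal C$ be the set of symmetric matrices that satisfy~\eqref{eq:cordes} and have eigenvalues in a fixed interval $[\underline\nu,\ov\nu]\subset(0,\infty)$. The following hold with a constant $C$ depending only on $\mathcal C$ and $\Omega$.
\begin{enumerate}
\item[(a)] If $c\colon\Omega\to\mathcal C$ is measurable, then $-c:D^2$ is an isomorphism from $V$ to $L^2(\Omega)$. For each $\ell\in V^*$ there is a unique $p\in L^2(\Omega)$ with $(p,-c:D^2v)=\ell(v)$ for all $v\in V$, and $\norm p\leq C\norm\ell_{V^*}$. The density of $c$ is nonnegative.
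\item[(b)] If $a$ takes values in $\mathcal C$, then $-\partial_MH\subset\mathcal C$, and $\norm{v-v'}_{H^2}\leq C\norm{H[v]-H[v']}$ for all $v,v'\in V$.
\item[(c)] For such $H$, system~\eqref{eq:mfg} has a solution for every completely continuous coupling.
\end{enumerate}
\end{proposition}

We also use interior regularity~\cite[Theorem~9.19]{GT}. Let $c$ be Lipschitz and uniformly elliptic, and let $v\in V$. If $c:D^2v$ is Lipschitz in an open set, then $v$ is $C^2$ there. If $c:D^2v$ vanishes in a fixed neighbourhood of a compact set $K\subset\Omega$, then the closed graph theorem gives
\begin{equation}\label{eq:interior}
\norm{D^2v}_{L^\infty(K)}\leq C\norm v_{H^2}.
\end{equation}

\section{Main results}\label{sec:results}

\subsection{Nonuniqueness for nonmonotone couplings}

\begin{theorem}[Arbitrarily many equilibria]\label{thm:main}
Let $d\geq2$, let Assumption~\ref{ass} hold, and suppose that $F$ is not monotone. Let $N\geq2$, $\varepsilon\in(0,1)$ and $\delta>0$.
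\begin{enumerate}
\item[(i)] There is an $\varepsilon$-admissible Hamiltonian, with $\mathcal A=\{0,\dots,N-1\}$ and with $a(\cdot,j)$ and $f(\cdot,j)$ smooth on $\ov\Omega$, for which~\eqref{eq:mfg} has at least $N$ solutions with pairwise distinct densities. Outside a set of measure less than $\delta$, the data $a$ and $f$ do not depend on $j$, and $a$ is a multiple of $I_d$.
\item[(ii)] There is an $\varepsilon$-admissible $H\in C^\infty(\ov\Omega\times\Sym)$ for which~\eqref{eq:mfg} has at least $N$ solutions with pairwise distinct densities.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:proof}.

\begin{remark}
We obtain no bound on the ellipticity constants of these games, and no lower bound on the distances between their equilibria. Some dependence of the constants on $F$ is unavoidable. Indeed, fixed constants confine all solutions to a ball of $L^2(\Omega)$, by Proposition~\ref{prop:known}, and $F$ might fail to be monotone only outside that ball.
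\end{remark}

\subsection{Characterization of monotone couplings}

\begin{corollary}\label{cor:char}
Let $d\geq2$, let Assumption~\ref{ass} hold, and fix $\varepsilon\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The coupling $F$ is monotone.
\item[(ii)] System~\eqref{eq:mfg} has exactly one solution for every $\varepsilon$-admissible $H$ that is differentiable in $M$.
\item[(iii)] The number of solutions is bounded uniformly over all smooth $\varepsilon$-admissible $H$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:main}. That (i) implies (ii) is a known variant of the Lasry--Lions argument, compare~\cite{CJK}; we include it for completeness.

Existence is Proposition~\ref{prop:known}(c). Given two solutions, let $e_0,e_1\geq0$ be the gaps in the first and second inequalities of~\eqref{eq:sandwich}. Testing the equations for $m_0$ and $m_1$ with $w$ gives
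\[
(m_0,e_0)+(m_1,e_1)=-(F[m_1]-F[m_0],m_1-m_0)\leq0.
\]
Hence $e_0=0$ a.e.\ on $\{m_0>0\}$. On this set $-\ov a_0$ is also a subgradient at $D^2u_1$, so $\ov a_0=\ov a_1$ by differentiability. Thus $m_0$ is the density of $\ov a_1$. Proposition~\ref{prop:known} gives $m_0=m_1$, and then $u_0=u_1$.
\end{proof}

\begin{remark}
If nondifferentiable Hamiltonians are included, then uniqueness for all $\varepsilon$-admissible $H$, with $\varepsilon<1$, follows from strict monotonicity~\cite[Theorem~3.4]{SS} and implies monotonicity. Thus the hypothesis in~\cite{SS} can at most be relaxed within the monotone couplings. We do not classify the couplings in this remaining borderline case.
\end{remark}

\subsection{Isotropic diffusion}

By the equality case of the Cauchy--Schwarz inequality, \eqref{eq:cordes} holds with $\varepsilon=1$ exactly for multiples of $I_d$. Let $\mathcal M$ be the set of functions $\theta\rho$ with $\theta>0$ and $\theta,1/\theta\in L^\infty(\Omega)$. Consider the condition
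\begin{equation}\label{eq:P}\tag{P}
\bigl|\{(F[m_1]-F[m_0])(m_1-m_0)>0\}\bigr|>0\qquad\text{for all distinct }m_0,m_1\in\mathcal M.
\end{equation}
This is a continuum version of the $P$-property of Gale and Nikaid\^o~\cite{GN} and of Mor\'e and Rheinboldt~\cite{MR}.

\begin{theorem}[The case $\varepsilon=1$]\label{thm:iso}
Let $d\geq1$ and let Assumption~\ref{ass} hold. If $F$ satisfies~\eqref{eq:P}, then~\eqref{eq:mfg} has exactly one solution for every $1$-admissible $H$. Moreover, \eqref{eq:P} holds if and only if there is at most one solution for every Hamiltonian with measurable data of the form
\begin{equation}\label{eq:isoH}
H(x,M)=\max_{i=0,1}\Bigl\{-\frac{\Tr M}{\theta_i(x)}-f_i(x)\Bigr\},\qquad\theta_i\rho\in\mathcal M,\quad f_i\in L^2(\Omega).
\end{equation}
\end{theorem}

\begin{proof}
In either class, consider two solutions. Their coefficients have the form $\ov a_i=I_d/\ov\theta_i$, with $\ov\theta_i$ bounded above and away from zero. Then $m_i/\ov\theta_i$ is the density of $I_d$, so $m_i=\ov\theta_i\rho\in\mathcal M$. Put $\varphi=F[m_1]-F[m_0]$. Now~\eqref{eq:sandwich} reads
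\[
\ov\theta_1\varphi\leq-\Delta w\leq\ov\theta_0\varphi,
\]
and so $\varphi(m_1-m_0)\leq0$ a.e. Condition~\eqref{eq:P} gives $m_0=m_1$, whence $\varphi=0$ and $w=0$. Existence for $1$-admissible $H$ is Proposition~\ref{prop:known}(c).

Conversely, let $m_i=\theta_i\rho$ violate~\eqref{eq:P}, and define $\varphi$ as before. Then $\theta_1\varphi\leq\theta_0\varphi$. Let $w\in V$ solve $-\Delta w=\theta_0\varphi$, and set $f_0=-F[m_0]$ and $f_1=\theta_0\varphi/\theta_1-F[m_1]$. At $M=0$, control $0$ attains the maximum in~\eqref{eq:isoH}, with value $F[m_0]$. At $M=D^2w$, control $1$ attains it, with value $F[m_1]$. Thus $(0,m_0)$ and $(w,m_1)$ are both solutions.
\end{proof}

\begin{example}
Condition~\eqref{eq:P} is preserved when a strictly monotone coupling is composed pointwise with a strictly increasing function, which may depend on $x$. For example, with the Dirichlet Laplacian,
\[
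F[m]=e^{kx_1}(-\Delta)^{-1}m
\]
is completely continuous and satisfies~\eqref{eq:P} for every $k\in\R$. For $h\in L^2(\Omega)$ and $y=e^{kx_1/2}(-\Delta)^{-1}h$, integration by parts gives $(F[h],h)=\norm{\nabla y}^2-\frac{k^2}4\norm y^2$. Hence $F$ is monotone exactly when $k^2\leq4\lambda_1$, where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$. For $k^2>4\lambda_1$ and $d\geq2$, this linear coupling has a unique equilibrium in every game with $\varepsilon=1$. For each $\varepsilon<1$ it has arbitrarily many in suitable games.
\end{example}

\section{Reduced games and strict solutions}\label{sec:reduced}

Fix $\varepsilon\in(0,1)$. Choose $\kappa_0\in(0,1/2)$ so that every symmetric matrix within distance $\kappa_0$ of $I_d$ satisfies~\eqref{eq:cordes}. Let $\Theta>0$ be a constant, to be chosen in Section~\ref{sec:proof}.

A \emph{reduced game} is a triple $(H,\theta,g)$, where $H$ has the form~\eqref{eq:H} with $|a-I_d|\leq\kappa_0$, the function $\theta\colon\Omega\to[0,\Theta]$ is measurable, and $g\in L^2(\Omega)$. Its solutions are the solutions $(u,p)$ of~\eqref{eq:mfg} for the coupling
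\[
p\mapsto\theta F[\theta p]-g.
\]
We call $\theta p$ the \emph{population} of the solution. If $\theta$ and $g$ are continuous and $\theta>0$ on $\ov\Omega$, then
\begin{equation}\label{eq:timechange}
(u,\theta p)\ \text{solves \eqref{eq:mfg} for $F$ and the $\varepsilon$-admissible Hamiltonian }(H+g)/\theta.
\end{equation}
Thus the set $\{\theta=0\}$ represents infinitely fast diffusion. We give the set of reduced games the metrizable topology of locally uniform convergence of $H$ on $\ov\Omega\times\Sym$, together with $L^2$ convergence of $\theta$ and $g$.

Suppose that $H(x,M)=\max_j\{-c_j(x):M-e_j(x)\}$, with finitely many Lipschitz fields $c_j$ and continuous functions $e_j$. Suppose also that the $c_j$ coincide outside a compact set $K\subset\Omega$, and that $\theta$ vanishes near $K$. A solution $(u,p)$ of such a game is \emph{strict} if there are an index $i$ and $\gamma>0$ such that $p$ is the density of $c_i$ and, for all $j$,
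\begin{equation}\label{eq:strict}
-c_j:D^2u-e_j+\gamma|c_j-c_i|\leq-c_i:D^2u-e_i\quad\text{a.e.\ in }\Omega.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $(u,p)$ be a strict solution of $(H,\theta,g)$, and let $\mathcal D$ be a neighbourhood of $\theta p$ in $L^2(\Omega)$. Then every reduced game sufficiently close to $(H,\theta,g)$ has a solution with population in $\mathcal D$.
\end{lemma}

\begin{proof}
For $\varphi\in L^2(\Omega)$, let $u_\varphi\in V$ solve $-c_i:D^2u_\varphi-e_i=\theta\varphi-g$. Since $\theta$ vanishes near $K$, estimate~\eqref{eq:interior} gives
\[
\norm{D^2(u_\varphi-u)}_{L^\infty(K)}\leq C\norm{\varphi-F[\theta p]}.
\]
Choose a closed ball $\mathcal B$ about $F[\theta p]$, of positive radius, on which the right-hand side is at most $\gamma/2$. Let $\varphi\in\mathcal B$. By~\eqref{eq:strict}, for a.e.\ $x$ we have $H(x,M)=-c_i(x):M-e_i(x)$ for all $M$ near $D^2u_\varphi(x)$. Hence
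\begin{equation}\label{eq:locconst}
H[u_\varphi]=\theta\varphi-g,\qquad\partial_MH(x,D^2u_\varphi(x))=\{-c_i(x)\}\quad\text{a.e.}
\end{equation}

Let $(H_n,\theta_n,g_n)\to(H,\theta,g)$, and let $\Pi$ be the projection onto $\mathcal B$. By Proposition~\ref{prop:known}(c), there is a solution $(u_n,p_n)$ for $H_n$ and the coupling $q\mapsto\theta_n\Pi F[\theta_nq]-g_n$. Denote its coefficient by $\ov a_n$. The $p_n$ are bounded in $L^2(\Omega)$. Thus every subsequence has a further subsequence along which $\Pi F[\theta_np_n]$ converges to some $\varphi\in\mathcal B$.

Along this subsequence, $H_n[u_n]$ and $H_n[u_\varphi]$ both tend to $\theta\varphi-g$ in $L^2(\Omega)$, by dominated convergence. Proposition~\ref{prop:known}(b) gives $u_n\to u_\varphi$ in $V$, and we may assume that $D^2u_n\to D^2u_\varphi$ a.e. For a.e.\ $x$, every cluster point of $-\ov a_n(x)$ is a subgradient of $H(x,\cdot)$ at $D^2u_\varphi(x)$. So $\ov a_n\to c_i$ a.e., by~\eqref{eq:locconst}. Since
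\[
(p_n-p,-\ov a_n:D^2v)=(p,(\ov a_n-c_i):D^2v)\qquad\forall v\in V,
\]
we obtain $\norm{p_n-p}\leq C\norm{p(\ov a_n-c_i)}\to0$.

It follows that $\theta_np_n\to\theta p$ along the whole sequence. For large $n$ we therefore have $\theta_np_n\in\mathcal D$ and $F[\theta_np_n]\in\mathcal B$. The projection then has no effect, and $(u_n,p_n)$ solves $(H_n,\theta_n,g_n)$.
\end{proof}

\section{Localization of the failure of monotonicity}\label{sec:local}

We need $F$ to violate monotonicity on arbitrarily short segments in a special direction. For a merely continuous $F$, this property need not be stable under approximation of the direction. We therefore pass through an integrated quantity.

\subsection{An integrated form of monotonicity}

For $m\in L^2_+(\Omega)$ and $\eta\in L^\infty(\Omega)$, put $m_t=me^{t\eta}$ and
\[
\W(m,\eta)=(F[m_1],m_1\eta)-(F[m],m\eta)-\int_0^1(F[m_t],m_t\eta^2)\,\mathrm dt.
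\]
For smooth $F$ this equals $\int_0^1(\partial_tF[m_t],\partial_tm_t)\,\mathrm dt$. The value of $\W$ is unchanged if a fixed function is subtracted from $F$, or if $\eta$ is altered on $\{m=0\}$. By dominated convergence, $\W(m_n,\eta_n)\to\W(m,\eta)$ when $m_n\to m$ in $L^2(\Omega)$ and the $\eta_n$ are uniformly bounded and converge to $\eta$ in measure.

\begin{lemma}\label{lem:W}
If $F$ is not monotone, then $\W(m,\eta)<0$ for some $\eta\in L^\infty(\Omega)$ and some bounded $m\geq0$ with compact support in $\Omega$.
\end{lemma}

\begin{proof}
By continuity, there are bounded functions $\tilde m$ and $\tilde m+h$, with positive lower bounds, such that $(F[\tilde m+h]-F[\tilde m],h)=-\sigma<0$. Divide the segment between them into $n$ equal parts. One part, with first endpoint $m$, satisfies
\[
(F[m+h/n]-F[m],h)\leq-\sigma/n.
\]
Let $\eta=\log(1+h/(nm))$. Then $m_1=m+h/n$, and uniformly in $\Omega$ we have $\eta=O(n^{-1})$ and $m_1\eta=h/n+O(n^{-2})$. Since $F$ is continuous and the segment is compact, $\max_t\norm{F[m_t]-F[m]}\to0$ as $n\to\infty$. Subtracting $F[m]$ from $F$, we find
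\[
\W(m,\eta)=n^{-1}(F[m_1]-F[m],h)+o(n^{-2})\leq-\sigma n^{-2}+o(n^{-2}).
\]
Fix a large $n$, and then cut $m$ off sufficiently near $\partial\Omega$.
\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that $\W(m,\eta)<0$. Then there is a positive function $\omega$ with $|\log\omega|\leq2\norm\eta_\infty$ such that $m'=m\omega$ satisfies, for all sufficiently small $s>0$,
\begin{equation}\label{eq:descent}
(F[m'(1+s\eta)]-F[m'],m'\eta)<0\qquad\text{and}\qquad\W(m',s\eta)<0.
\end{equation}
\end{lemma}

\begin{proof}
Write $\W(m,\eta)=-4\sigma$ and $Q_k(q)=(F[q],q\eta^k)$ for $k=1,2$. Let $h>0$ satisfy $h\norm\eta_\infty\leq1/2$. Let $\mathcal S$ be the closure in $[0,1]\times L^\infty(\Omega)$ of the set of pairs
\[
\Bigl(\sum_is_i,\ \prod_i(1+s_i\eta)\Bigr),
\]
taken over finite families with $0\leq s_i\leq h$ and $\sum_is_i\leq1$. These products are uniformly bounded and uniformly Lipschitz functions of $\eta$. Hence $\mathcal S$ is compact, by the Arzel\`a--Ascoli theorem. Every $(t,\omega)\in\mathcal S$ satisfies $|\log\omega-t\eta|\leq h\norm\eta_\infty^2$. This gives the bound on $\log\omega$. It also allows us to fix $h$ so small that
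\[
|Q_k(m\omega)-Q_k(m_t)|\leq\sigma\qquad\forall(t,\omega)\in\mathcal S,\quad k=1,2.
\]

Let $(t,\omega)$ maximize over $\mathcal S$ the continuous function
\[
Q_1(m\omega)-\int_0^tQ_2(m_r)\,\mathrm dr+2\sigma t.
\]
This function equals $Q_1(m)$ at $(0,1)$, and is at most $Q_1(m)-\sigma$ when $t=1$. Hence $t<1$. Put $m'=m\omega$. For small $s>0$, both $(t+s,\omega(1+s\eta))$ and $(t+s,\omega e^{s\eta})$ belong to $\mathcal S$. So for $q_s=m'(1+s\eta)$ and for $q_s=m'e^{s\eta}$, maximality yields
\[
Q_1(q_s)-Q_1(m')-sQ_2(m')\leq-\sigma s+o(s).
\]
Up to $o(s)$, the left-hand side equals $(F[q_s]-F[m'],m'\eta)$ in the first case, and $s^{-1}\W(m',s\eta)$ in the second.
\end{proof}

\subsection{Approximation by potentials of point masses}

A \emph{background} is a smooth matrix field $c$, together with a finite, possibly empty, family of disjoint closed balls in $\Omega$, such that
\[
\norm{c-I_d}_\infty<\kappa_0,\qquad c=I_d\text{ outside the balls},\qquad\rho\text{ is the density of }c.
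\]
We write $\Omega_c$ for $\Omega$ with the balls removed, and $L=-c:D^2$. The set $\Omega_c$ is connected because $d\geq2$.

A \emph{network} for $c$ consists of a connected open set $T\Subset\Omega_c$ and a nonzero signed measure $\mu=\sum_{j=1}^J\mu_j\delta_{x_j}$, with distinct $x_j\in T$, that annihilates affine functions. For small $\varrho>0$, put $\mu^\varrho=\mu*\zeta_\varrho$, and define $\beta^\varrho\in L^2(\Omega)$ by
\begin{equation}\label{eq:beta}
(\beta^\varrho,Lv)=(\mu^\varrho,v)\qquad\forall v\in V.
\end{equation}
Then $\beta^\varrho$ is smooth in $\Omega_c$, where $-\Delta\beta^\varrho=\mu^\varrho$. For $\varrho'<\varrho$, the function $\Phi*(\mu^\varrho-\mu^{\varrho'})$ vanishes outside the balls $B(x_j,\varrho)$, by the mean value property. By uniqueness in~\eqref{eq:beta}, it equals $\beta^\varrho-\beta^{\varrho'}$. There is therefore a single function $\beta$ that agrees with each $\beta^\varrho$ outside the balls $B(x_j,\varrho)$. We call it the \emph{potential} of the network. The difference $\beta-\Phi*\mu$ is harmonic in $\Omega_c$.

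\begin{lemma}\label{lem:network}
Let $c$ be a background, let $S\subset\Omega_c$ be compact, and let $\eta\in L^\infty(\Omega)$ and $\sigma>0$. There are a network $(T,\mu)$ with potential $\beta$ and a compact set $S'\subset S\setminus\ov T$ such that
\[
|T|<\sigma,\qquad|S\setminus S'|<\sigma,\qquad|\beta/\rho-\eta|<\sigma\ \text{ on }S'.
\]
\end{lemma}

\begin{proof}
We first approximate any nonzero $\beta_0\in C_c^\infty(\Omega_c)$ in $L^1(\Omega)$ by potentials. Let $\phi_j$ be the multilinear nodal functions of the grid $h\mathbb Z^d$, with nodes $x_j$, and set $\mu_h=\sum_j(-\Delta\beta_0,\phi_j)\delta_{x_j}$. Nodal interpolation reproduces affine functions, so $\mu_h$ annihilates them. As $h\to0$, the measures $\mu_h$ have bounded variation, are supported within $O(h)$ of $\supp\beta_0$, and converge weakly to $-\Delta\beta_0\neq0$. Hence $P_h=\Phi*\mu_h$ tends to $\beta_0$ in $L^1(\Omega)$. It also tends to zero in $C^1$ on compact sets disjoint from $\supp\beta_0$.

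Take $\xi\in C_c^\infty(\Omega_c)$ equal to one near $\supp\beta_0$. The potential of $\mu_h$ is $\xi P_h+R_h$, where
\[
(R_h,Lv)=(2\nabla\xi\cdot\nabla P_h+P_h\Delta\xi,v)\qquad\forall v\in V.
\]
Proposition~\ref{prop:known}(a) gives $\norm{R_h}\to0$, which proves the claim.

We can thus choose $\mu$ so that $|\beta/\rho-\eta|<\sigma$ on a compact subset of $S$ whose complement in $S$ has measure less than $\sigma/2$. Join the atoms of $\mu$ by a polygonal path in $\Omega_c$. This path has measure zero because $d\geq2$. Let $T$ be a thin neighbourhood of it, and obtain $S'$ by removing a slightly larger open neighbourhood from the compact subset.
\end{proof}

\section{Construction of a competing control}\label{sec:control}

\subsection{Two auxiliary lemmas}

Let $g_0(x)=(1-|x|^2)_+^3$, so that $\Delta g_0=6(1-|x|^2)_+((d+4)|x|^2-d)$. This is positive just inside the unit sphere. For a sufficiently small fixed $t_0>0$, the Lipschitz function $\chi=\zeta+t_0\Delta g_0$ therefore satisfies
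\begin{equation}\label{eq:chi}
\int\chi=1,\qquad(1-|x|^2)_++|\nabla g_0|+|D^2g_0|\leq C\chi.
\end{equation}
For a ball $B=B(y,r)$, let $\chi_B=r^{-d}\chi((\cdot-y)/r)$. If $O$ is given as a finite union of open balls $B$, let $\chi_O$ be the average of the functions $\chi_B$. It has integral one and is positive exactly on $O$.

\begin{lemma}\label{lem:tau}
Let $O\Subset\Omega$ be a connected finite union of open balls, let $K\subset O$ be compact, and let $\nu>0$. Let $w$ be smooth near $\ov O$, and suppose that $A=D^2w$ satisfies
\begin{equation}\label{eq:nondeg}
|A|^2I_d-A^2\geq\nu I_d\ \text{ on }O,\qquad\norm A_{C^1(\ov O)}\leq1/\nu.
\end{equation}
For every smooth $\varphi$ supported in $K$, there is a Lipschitz symmetric matrix field $\tau$ with
\[
\int_\Omega\tau:D^2v=0\quad\forall v\in V,\qquad\tau:A=\varphi-\Bigl(\int\varphi\Bigr)\chi_O,\qquad|\tau|\leq C\norm\varphi_{C^1}\chi_O,
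\]
where $C$ depends only on $O$, $K$ and $\nu$. If $\int\varphi=0$, then $\tau$ is smooth and compactly supported in $O$.
\end{lemma}

\begin{lemma}\label{lem:zeros}
Let $A\not\equiv0$ be a matrix field on a connected open subset of $\R^d$ that is locally the Hessian of a harmonic function. Then $\{A\neq0\}$ is connected.
\end{lemma}

The proofs are in Appendix~\ref{sec:appendix}. To check~\eqref{eq:nondeg} we will use the inequality
\begin{equation}\label{eq:tracefree}
|A|^2I_d-A^2\geq d^{-1}|A|^2I_d\qquad\text{if }\Tr A=0.
\end{equation}
It holds because each eigenvalue $\lambda$ of such a matrix satisfies $\lambda^2\leq(d-1)(|A|^2-\lambda^2)$.

\subsection{From an integral inequality to pointwise inequalities}

The next proposition is the main step of the proof. In its application, $\psi_s$ is an increment of the reduced coupling, and~\eqref{eq:key} is a strict form of~\eqref{eq:sandwich}.

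\begin{proposition}\label{prop:key}
Let $c$ be a background and $(T,\mu)$ a network with potential $\beta$. Let $S\subset\Omega\setminus\ov T$ and $K\subset\Omega\setminus S$ be compact. For small $s>0$, let $\psi_s\in L^2(\Omega)$ vanish outside $S$, and suppose that
\[
(\psi_s,\beta)<0,\qquad\lim_{s\to0}\norm{\psi_s}=0.
\]
Then for every $\kappa>0$ there are $s\in(0,\kappa)$, $\gamma>0$, a background $c'$ with $\Omega_{c'}\supset\Omega_c\setminus T$, a Lipschitz matrix field $b$, a continuous function $e$, and $w\in V$, such that:
\begin{enumerate}
\item[(i)] $c'-c$, $b$ and $e$ have compact support in $T$;
\item[(ii)] $\norm{c'-c}_\infty+\norm b_\infty\leq\kappa$ and $\norm{D^2w}_{L^\infty(K)}\leq\kappa$;
\item[(iii)] the density $p$ of $c'+b$ equals $\rho+s\beta$ outside $T$;
\item[(iv)] $e\geq\gamma|b|$ and, a.e.\ in $\Omega$,
\begin{equation}\label{eq:key}
-c':D^2w+\gamma|b|\;\leq\;\psi_s\;=\;-(c'+b):D^2w-e.
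\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\norm{c-I_d}_\infty+\kappa<\kappa_0$. Constants denoted by $C$ do not depend on $s$, and we mostly omit the index $s$. Put $X=\{x_1,\dots,x_J\}$, $w^0=L^{-1}\psi_s$ and $A^0=D^2w^0$. The function $w^0$ is harmonic near $\ov T$, and by~\eqref{eq:interior}
\begin{equation}\label{eq:A0small}
\norm{A^0}_{L^\infty(K\cup\ov T)}\to0\qquad\text{as }s\to0.
\end{equation}
Since $(\mu^\varrho,w^0)=(\beta,\psi_s)\neq0$, the function $w^0$ is not affine on $T$.

\medskip\noindent\emph{Step 1: multipoles with prescribed moments.}
Fix $\varrho_0\in(0,1)$ so that the closed balls $\ov B(x_j,4\varrho_0)$ are disjoint and contained in $T$. Let $Y=\ov T\setminus\bigcup_jB(x_j,2\varrho_0)$. Define $q_j\in L^2(\Omega)$ by
\[
(q_j,Lv)=(\zeta_{\varrho_0}(\cdot-x_j),\partial_1\partial_2v)\qquad\forall v\in V.
\]
In $\Omega_c\setminus\ov B(x_j,\varrho_0)$, the function $q_j$ is the sum of $\partial_1\partial_2\Phi(\cdot-x_j)$ and a function harmonic in all of $\Omega_c$.

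The Taylor series of $\rho,\beta,q_1,\dots,q_J$ at any $y\in Y$ are linearly independent. Indeed, suppose that a linear combination has zero Taylor series at $y$. The coefficient of $\rho$ vanishes, since $\Delta\rho(y)=-G(y)\neq0$ and the other functions are harmonic near $y$. The remaining combination continues analytically to the connected set $\Omega_c\setminus X$, and the continuation is zero. The singularity of order $|x-x_j|^{-d}$ forces the coefficient of $q_j$ to vanish. Finally, $\beta\not\equiv0$ because $\mu\neq0$.

By compactness of $Y$, there is an integer $k_0$ such that the Taylor polynomials of degree $k_0$ are independent at every $y\in Y$. Put $\ell=d+k_0$. For each of our $J+2$ functions $q$, the pairing $(\partial^\alpha\zeta_{r/2}(\cdot-y),q)$ tends to $(-1)^{|\alpha|}\partial^\alpha q(y)$ as $r\to0$, uniformly on $Y$. Hence there is $r_0\in(0,\varrho_0)$ with the following property. For $y\in Y$, $0<r\leq r_0$ and $\pi\in\R^{J+2}$, there is a function
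\[
\varphi=\sum_{|\alpha|\leq k_0}t_\alpha\,\partial^\alpha\zeta_{r/2}(\cdot-y),\qquad|t_\alpha|\leq C|\pi|,
\]
whose pairings with $\rho,\beta,q_1,\dots,q_J$ are the entries of $\pi$. We take $r_0$ so small that some $\xi\in C_c^\infty(\Omega_c)$ equals one within distance $2r_0$ of $\ov T$.

Let $z=L^{-1}\varphi$ and $P=\Phi*\varphi$. Then
\[
z=\xi P+L^{-1}(2\nabla\xi\cdot\nabla P+P\Delta\xi).
\]
Outside $B(y,r/2)$ we have $P=\sum t_\alpha\partial^\alpha\Phi(\cdot-y)$. Since $c$ is smooth, the last term above is thus bounded by $C|\pi|$ in $C^3(K\cup\ov T)$. Also $\norm{D^kP}_\infty\leq Cr\norm{D^{k-1}\varphi}_\infty$ for $k=2,3$, because $|\nabla\Phi(x)|\leq C|x|^{1-d}$. Therefore
\begin{align}
|\varphi|+r|\nabla\varphi|+|D^2z|+r|D^3z|&\leq C|\pi|r^{-\ell}&&\text{on }K\cup\ov T,\label{eq:near}\\
|D^2z(x)|&\leq C|\pi||x-y|^{-\ell}&&\text{for }x\in T\setminus B(y,r).\label{eq:far}
\end{align}
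Moreover, $z$ is harmonic in $B(x_j,\varrho_0)$, so $\partial_1\partial_2z(x_j)=(\varphi,q_j)$.

\medskip\noindent\emph{Step 2: choice of the ball.}
Let $d_T(x)=\dist(x,\partial T\cup X)$, and choose $y=y_s\in T$ to attain
\[
\sigma_s=\max_{\ov T}d_T^{\,\ell}\,|A^0|>0.
\]
The function $|A^0|$ is subharmonic, and $d_T(x)=|x-x_j|$ on $\ov B(x_j,2\varrho_0)$. Hence $y\in Y$. Put $r=r_s=\iota\,d_T(y)$ and $B=B(y,r)$, where the constant $\iota\in(0,1/4)$ is small enough that $r\leq r_0$ for all $s$. On $B(y,d_T(y)/2)$ we have $|A^0|\leq2^\ell|A^0(y)|$. The gradient estimate for harmonic functions gives
\begin{equation}\label{eq:flat}
|A^0-A^0(y)|+r|\nabla A^0|\leq C\iota|A^0(y)|\qquad\text{on }B.
\end{equation}

For a constant $\lambda>0$, put $\delta_1=\min\{\lambda\sigma_s,\frac12|(\psi_s,\beta)|\}$. Use Step~1 to choose $\varphi$ with
\[
(\varphi,\rho)=0,\qquad(\varphi,\beta)=\delta_1,\qquad(\varphi,q_j)=\pm\lambda\sigma_s.
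\]
The last sign is that of $\partial_1\partial_2w^0(x_j)$, and is arbitrary if this number is zero. Set $w^1=w^0+z$ and $A=D^2w^1$. Then $Lw^1=\psi_s+\varphi$, and
\begin{equation}\label{eq:lower}
|A(x_j)|\geq\lambda\sigma_s\quad\text{for all }j,\qquad\delta_2:=-(\psi_s+\varphi,\beta)>0.
\end{equation}

The right-hand side of~\eqref{eq:near} is at most $C\lambda\iota^{-\ell}|A^0(y)|$. Rescale $B$ to the unit ball and divide $A$ by $|A^0(y)|$. By~\eqref{eq:flat}, the resulting field is within $C(\iota+\lambda\iota^{-\ell})$ in $C^1$ of a constant trace-free matrix of norm one. Choose first $\iota$ and then $\lambda$ small, independently of $s$. By~\eqref{eq:tracefree}, the rescaled field satisfies~\eqref{eq:nondeg} with $\nu=1/(2d)$.

Apply Lemma~\ref{lem:tau} to the rescaled functions $\rho\varphi$ and $\beta\varphi$, also divided by $|A^0(y)|$, and scale back. We obtain a smooth field $\tau_0$, compactly supported in $B$, and a Lipschitz field $\tau_1$. Both are orthogonal to all Hessians and are bounded by multiples of $\chi_B$. They satisfy
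\begin{equation}\label{eq:tau01}
\tau_0:A=\rho\varphi,\qquad\tau_1:A=\beta\varphi-\delta_1\chi_B,\qquad|\tau_0|+|\tau_1|\leq C\lambda\iota^{-\ell}.
\end{equation}
We fix $\lambda$ so small that also $|\tau_0|/\rho\leq\kappa/2$.

\medskip\noindent\emph{Step 3: connecting the points $x_j$.}
Pass to a sequence $s\to0$ along which $y_s\to y_*\in Y$, and put $r_*=\iota\,d_T(y_*)$. Either $r_*=0$ and $y_*\in\partial T$, or $\ov B(y_*,r_*)$ is a closed ball in $T\setminus X$. In both cases $T_*=T\setminus\ov B(y_*,r_*)$ is connected and contains $X$.

On each compact subset of $T_*$, the fields $A/\sigma_s$ are harmonic for small $s$. They are uniformly bounded there, by~\eqref{eq:far} and the definition of $\sigma_s$. A subsequence converges in $C^\infty_{\mathrm{loc}}(T_*)$ to a field $A_*$, which is locally the Hessian of a harmonic function. By~\eqref{eq:lower}, $A_*(x_j)\neq0$ for every $j$. Lemma~\ref{lem:zeros} now provides a connected finite union of balls $O$, independent of $s$, with
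\[
X\subset O\Subset\{x\in T_*:A_*(x)\neq0\}.
\]
For small $s$ in the subsequence, $O$ is disjoint from $B$. By~\eqref{eq:tracefree}, the field $A/\sigma_s$ then satisfies~\eqref{eq:nondeg} on $O$ with a fixed $\nu$.

Fix $\varrho\leq\varrho_0$ so that $\mu^\varrho$ is supported in $O$. There is a symmetric field $b_*\in C_c^\infty(O)$ with $D^2:b_*=\mu^\varrho$. To obtain it, solve $\Div Z=\mu^\varrho$ with $Z\in C_c^\infty(O;\R^d)$. Each component $Z_i$ has integral $-\int x_i\mu^\varrho=0$, and so is itself such a divergence. Then symmetrize the resulting matrix field.

Apply Lemma~\ref{lem:tau} to $w^1/\sigma_s$ and the function $b_*:A/\sigma_s$, and subtract the resulting field from $b_*$. By~\eqref{eq:beta}, $\int b_*:A=(\mu^\varrho,w^1)=-\delta_2$. We thus obtain a Lipschitz field $\tau_2$ with
\begin{equation}\label{eq:tau2}
\int_\Omega\tau_2:D^2v=(\mu^\varrho,v)\quad\forall v\in V,\qquad\tau_2:A=-\delta_2\chi_O,\qquad|\tau_2|\leq C\chi_O.
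\end{equation}

\medskip\noindent\emph{Step 4: the two coefficients.}
Let $p=\rho+s\beta^\varrho$. For small $s$ we have $p\geq\rho/2$ on $\ov T$. Define
\[
c'=c+\frac{\tau_0}\rho,\qquad c'+b=c+\frac{\tau_0+s\tau_1+s\tau_2}p,
\]
where the fractions are zero outside $T$. Then $c'$ is a background, with $\ov B$ added to the family of balls. By~\eqref{eq:beta} and~\eqref{eq:tau2},
\[
(p,-(c'+b):D^2v)=(G,v)+s(\mu^\varrho,v)-s(\mu^\varrho,v)=(G,v)\qquad\forall v\in V,
\]
which proves (iii). Furthermore,
\[
b=\frac sp\Bigl(\tau_1+\tau_2-\frac\beta\rho\tau_0\Bigr),
\]
so $\norm b_\infty\leq Cs$. By~\eqref{eq:A0small} and~\eqref{eq:near}, $\norm A_{L^\infty(K)}\to0$. Fix $s<\kappa$ in the subsequence so that $\norm b_\infty$ and $\norm A_{L^\infty(K)}$ are at most $\kappa/2$.

From~\eqref{eq:tau01} and~\eqref{eq:tau2} we find
\[
-c':A=\psi_s,\qquad-(c'+b):A=\psi_s+E,\qquad E=\frac sp(\delta_1\chi_B+\delta_2\chi_O).
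\]
The function $E$ is Lipschitz. Since $\delta_1,\delta_2>0$, we have $E\geq\gamma_0|b|$ for some $\gamma_0>0$.

It remains to share the gap $E$ between the two controls. Let $v\in V\cap C^2(\Omega)$ solve $-c':D^2v=E$. For $t\in(0,1)$, set
\[
w=w^1-tv,\qquad e=(1-t)E+t\,b:D^2v.
\]
Then $-c':D^2w=\psi_s-tE$ and $-(c'+b):D^2w=\psi_s+e$. If $t$ is small enough, then (i), (ii) and (iv) hold with $\gamma=t\gamma_0$.
\end{proof}

\section{Proof of the existence of many equilibria}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We add one control and one equilibrium at a time. A \emph{stage of order $n$} consists of the following objects.
\begin{enumerate}
\item[(S1)] A background $c$, Lipschitz fields $b_0=0,b_1,\dots,b_n$, and continuous functions $e_0=0,e_1,\dots,e_n$. The $b_j$ and $e_j$ are compactly supported in $\Omega$, with $\norm{c+b_j-I_d}_\infty<\kappa_0$ and $e_j\geq\gamma_n|b_j|$ for some $\gamma_n>0$.
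\item[(S2)] A compact set $S\subset\Omega_c$ disjoint from $K=\bigcup_j\supp b_j$, and a function $\theta\geq0$ that vanishes outside $S$, with $\norm\theta_\infty<\Theta$.
\item[(S3)] A function $\eta\in L^\infty(\Omega)$ with $\W(\theta\rho,t\eta)<0$ for all small $t>0$.
\item[(S4)] Disjoint closed balls $\mathcal D_1,\dots,\mathcal D_n\subset L^2(\Omega)$ that do not contain $\theta\rho$, and an open neighbourhood $\mathcal U$ of the reduced game
\begin{equation}\label{eq:stagegame}
\bigl(H,\theta,\theta F[\theta\rho]\bigr),\qquad H(x,M)=\max_{0\leq j\leq n}\{-(c+b_j):M-e_j\}.
\end{equation}
Every game in $\mathcal U$ is required to have a solution with population in each $\mathcal D_j$.
\end{enumerate}
By (S1) and (S2), the pair $(0,\rho)$ is a strict solution of~\eqref{eq:stagegame}, with $i=0$.

\medskip\noindent\emph{The stage of order zero.}
Take $c=I_d$. Lemmas~\ref{lem:W} and~\ref{lem:descent} give a bounded, compactly supported $m'\geq0$ and a function $\eta$ such that $\theta=m'/\rho$ satisfies (S3). Fix $\Theta>\norm\theta_\infty$, and let $\mathcal U$ be the set of all reduced games.

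\medskip\noindent\emph{The inductive step.}
Suppose that a stage of order $n$ is given. Choose a small $t>0$, and apply Lemma~\ref{lem:network} to $t\eta$. This gives $(T,\mu)$, $\beta$ and $S'$. Let $\eta'=\beta/\rho$ on $S'$ and $\eta'=0$ elsewhere. By (S3) and the continuity of $\W$, we can arrange that
\[
|T|<\delta/N,\qquad\norm{\eta'}_\infty\leq2t\norm\eta_\infty,\qquad\W(1_{S'}\theta\rho,\eta')<0.
\]
Lemma~\ref{lem:descent} gives $\theta'=1_{S'}\theta\omega$, with $|\log\omega|\leq4t\norm\eta_\infty$, such that~\eqref{eq:descent} holds for $\theta'\rho$ and $\eta'$. If $t$ and $|S\setminus S'|$ are small enough, then
\[
\norm{\theta'}_\infty<\Theta,\qquad\theta'\rho\notin\bigcup_j\mathcal D_j,\qquad\bigl(H,\theta',\theta'F[\theta'\rho]\bigr)\in\mathcal U.
\]

By~\eqref{eq:descent}, the functions
\[
\psi_s=\theta'\bigl(F[\theta'\rho(1+s\eta')]-F[\theta'\rho]\bigr)
\]
satisfy the hypotheses of Proposition~\ref{prop:key} with the compact sets $S'$ and $K$. Apply it with a small $\kappa<\gamma_n/2$. Put $b_{n+1}=b$, $e_{n+1}=e$, and
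\[
H'(x,M)=\max_{0\leq j\leq n+1}\{-(c'+b_j):M-e_j\}.
\]
Since $e\geq0$, we have $|H'(x,M)-H(x,M)|\leq\kappa|M|$. Hence, for $\kappa$ small enough, the new objects satisfy (S1)--(S3), and the game $(H',\theta',\theta'F[\theta'\rho])$ belongs to $\mathcal U$. For small $\kappa$, the function $\theta'p=\theta'\rho(1+s\eta')$ also lies outside $\bigcup_j\mathcal D_j$. It differs from $\theta'\rho$ because $\psi_s\neq0$.

We check that $(w,p)$ is a strict solution of the new game. The reduced coupling at $p$ equals $\psi_s$, and $p$ is the density of $c'+b_{n+1}$. By~\eqref{eq:key}, control $n+1$ has the value $\psi_s$ at $D^2w$. For $j\leq n$, we use~\eqref{eq:key} and the bound $|D^2w|\leq\gamma_n/2$ on $K$ to obtain
\[
-(c'+b_j):D^2w-e_j\leq\psi_s-\gamma|b_{n+1}|-\tfrac12\gamma_n|b_j|.
\]
This gives $H'[w]=\psi_s$, and also~\eqref{eq:strict} with $i=n+1$.

Choose a closed ball $\mathcal D_{n+1}$ of positive radius about $\theta'p$ that avoids $\theta'\rho$ and the earlier balls. By Lemma~\ref{lem:stable}, the new game has an open neighbourhood $\mathcal U'\subset\mathcal U$ for which (S4) holds. We have constructed a stage of order $n+1$.

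\medskip\noindent\emph{Return to smooth, uniformly elliptic data.}
Take the stage of order $N-1$, and apply Lemma~\ref{lem:stable} once more, now to the strict solution $(0,\rho)$. It follows that all reduced games near~\eqref{eq:stagegame} have $N$ solutions with distinct populations.

The fields $c+b_j-I_d$ and the functions $e_j$ are compactly supported in the union of the $N-1$ sets $T$ used above. This union is open and has measure less than $\delta$. Mollification gives smooth $\tilde c_j$ and $\tilde e_j$, uniformly close to $c+b_j$ and $e_j$, with $|\tilde c_j-I_d|\leq\kappa_0$. Outside the union they equal $I_d$ and $0$. Approximate $\theta$ and $\theta F[\theta\rho]$ in $L^2(\Omega)$ by $\tilde\theta,\tilde g\in C^\infty(\ov\Omega)$, with $0<\tilde\theta\leq\Theta$ on $\ov\Omega$. For sufficiently close approximations, \eqref{eq:timechange} shows that
\[
a(x,j)=\frac{\tilde c_j(x)}{\tilde\theta(x)},\qquad f(x,j)=\frac{\tilde e_j(x)-\tilde g(x)}{\tilde\theta(x)}
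\]
have the properties stated in (i).

For (ii), write $h_j=-\tilde c_j:M-\tilde e_j$. In the reduced game, replace $\max_jh_j$ by
\[
\lambda\log\sum_j\exp(h_j/\lambda)=\max_\alpha\sum_j(\alpha_jh_j-\lambda\alpha_j\log\alpha_j),
\]
where $\lambda>0$ and $\alpha$ ranges over the probability simplex. This Hamiltonian is smooth, and has the form~\eqref{eq:H} with $|a-I_d|\leq\kappa_0$. It differs from $\max_jh_j$ by at most $\lambda\log N$. For small $\lambda$ there are still $N$ distinct populations, and~\eqref{eq:timechange} completes the proof.
\end{proof}

\section*{Conclusion}

For completely continuous couplings and $d\geq2$, the uniqueness theorem of Sales and Smears cannot be extended to any nonmonotone coupling. It is not enough to fix the domain and a smooth positive source, to require a smooth Hamiltonian, or to take the Cordes parameter close to one: none of these restrictions gives even a bound on the number of equilibria. For isotropic diffusion, by contrast, uniqueness holds under the weaker condition~\eqref{eq:P}. Our construction uses very fast diffusion on a thin set. It would be interesting to characterize the couplings that give uniqueness when the ellipticity constants are also prescribed.

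\appendix
\section{Proofs of the auxiliary lemmas}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
By the definition of $\chi$ and by~\eqref{eq:chi}, we can write $\chi_O=\zeta_O+\Div Z_0$. Here $\zeta_O$ is an average of rescaled mollifiers, and $Z_0\in C^{1,1}(\R^d;\R^d)$ satisfies $|Z_0|+|\nabla Z_0|\leq C\chi_O$. We may take $\zeta_O$ to be compactly supported in $O$. Indeed, $\zeta-\zeta_{1/2}=-\Delta(\Phi*(\zeta-\zeta_{1/2}))$, and the smooth function $\Phi*(\zeta-\zeta_{1/2})$ vanishes outside the unit ball. Its first and second derivatives are thus bounded by $C\chi$, and its rescaled gradients can be absorbed into $Z_0$.

Fix a smooth connected domain $O'\Subset O$ containing $K\cup\supp\zeta_O$. Bogovski\u\i's operator maps mean-zero functions in $C_c^\infty(O')$ to vector fields in $C_c^\infty(O')$ with that divergence, and is bounded from $W^{1,q}$ to $W^{2,q}$ for $1<q<\infty$, see~\cite[Section~III.3]{Ga}. Taking $q>d$, we obtain $Z_1\in C_c^\infty(O';\R^d)$ with
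\[
\Div Z_1=\varphi-\Bigl(\int\varphi\Bigr)\zeta_O,\qquad\norm{Z_1}_{C^1}\leq C\norm\varphi_{C^1}.
\]
Then $Z=Z_1-(\int\varphi)Z_0$ satisfies $\Div Z=\varphi-(\int\varphi)\chi_O$ and $|Z|+|\nabla Z|\leq C\norm\varphi_{C^1}\chi_O$.

With summation over repeated indices, define
\[
U=(|A|^2I_d-A^2)^{-1}Z,\qquad\Sigma_{ijk}=A_{ij}U_k-\tfrac12(A_{ik}U_j+A_{jk}U_i),\qquad\tau_{ij}=\partial_k\Sigma_{ijk},
\]
extended by zero outside $O$. The field $\tau$ is symmetric and Lipschitz, and~\eqref{eq:nondeg} gives the stated bound. For smooth $v$, the symmetry of third derivatives implies $\Sigma_{ijk}\partial_{ijk}v=0$. Hence
\[
\tau:D^2v=\partial_k(\Sigma_{ijk}\partial_{ij}v).
\]
This has integral zero, and so $\int\tau:D^2v=0$ for all $v\in V$ by density. For $v=w$ we have $\Sigma_{ijk}A_{ij}=(|A|^2U-A^2U)_k=Z_k$, so $\tau:A=\Div Z$. If $\int\varphi=0$, then $Z=Z_1$, and $\tau$ is smooth with compact support in $O$.
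\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
This is the classical stratification argument for critical sets, compare~\cite{CF}. Suppose that $A(x_0)=0$, and write $A=D^2w$ near $x_0$ with $w$ harmonic. By analyticity, there is a least $k\geq3$ with $D^kw(x_0)\neq0$. Some derivative $v$ of $w$ of order $k-2$ then satisfies $\nabla v(x_0)=0$ and $D^2v(x_0)\neq0$. The latter matrix is trace-free, so it has rank at least two.

Thus $x_0$ is a common zero of two functions $\partial_iv$ and $\partial_jv$ whose gradients at $x_0$ are independent. These functions belong to the countable family of derivatives of entries of $A$. Hence $\{A=0\}$ is covered by countably many submanifolds of dimension $d-2$. A relatively closed set of zero $(d-1)$-dimensional Hausdorff measure does not disconnect a connected open set.
\end{proof}

\end{document}
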